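# Nearly Extremal Traps for Local Search in the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

For all large $n$ we construct symmetric traveling salesman problems on $n$ cities with a unique optimal tour, of cost at most $n$, and $(\Omega(n/\ln n))^n$ next-best tours. These have arbitrarily large cost and cannot be improved by changing $n-n/\ln n$ or fewer edges. We also determine, to within a factor $2^{O(n)}$, how many non-optimal tours of one instance can resist every change of at most $k$ edges. For $2\le k\le n-n/\ln n$ the maximum is $n!/(\ln n)^k$. If in addition the optimum is unique and $k\ge n^\gamma$ for a fixed $\gamma>0$, it is $n!/(\ln n)^n$. In the non-symmetric case both results extend to $k=n-1$.

---

PAPADIMITRIOU AND STEIGLITZ [7] gave the classical examples of the failure of local search on the traveling salesman problem (TSP). Their symmetric instances have a unique optimum and $n^{n/8-o(n)}$ arbitrarily bad next-best tours, each at distance $3n/8$ from the optimum. Their non-symmetric instances have $(n/6-1)!$ next-best tours disjoint from the optimum. It is also known that a single non-optimal tour can resist all changes of $n-3$ edges (see the exercises in [8]), and that exact neighborhoods must be very large [9]. Chandra, Karloff and Tovey [1] and Zhong [12] study the cost of local optima under the triangle inequality. Manthey and van Rhijn [6] bound the expected number of 2-change local optima for random costs. We know of no published improvement on the parameters of [7]. Here we raise the count to $n^{n-o(n)}$ and the distance to $n-o(n)$ simultaneously, and we prove upper bounds that cover local optima of every cost.

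A tour is a *$k$-opt* if no strictly cheaper tour can be obtained from it by replacing at most $k$ edges. A *$k$-trap* is a $k$-opt that is not optimal. In the non-symmetric TSP, tours are directed and we count replaced arcs. As in [7], different traps may have equal cost and may lie close to one another. Our conclusions, each to within a factor $2^{O(n)}$, are these:

1. The largest number of $k$-traps in a symmetric instance is $n!/(\ln n)^k$, for $2\le k\le n-n/\ln n$.

2. Among symmetric instances with a unique optimal tour it is $(n/\ln n)^n$, for $n^\gamma\le k\le n-n/\ln n$ and fixed $\gamma>0$. Thus the order of the maximum stays the same while $k$ grows from a small power of $n$ to nearly $n$.

Section 1 contains the symmetric constructions. Section 2 proves the upper bounds, for arbitrary real costs. Section 3 treats the non-symmetric problem, where both conclusions hold up to $k=n-1$. Section 4 compares the new examples numerically with those of [7] and says what remains open.

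## 1. A FAMILY OF LADDER INSTANCES

We retain the plan of [7]: the optimum is the only hamiltonian circuit of some graph, and a single expensive edge opens up many other tours. In place of a ring of diamonds we use a ladder, which the next-best tours cross in $m$ separate strands. These strands are then threaded through a triangular arrangement of chords, of the kind found in Sheehan's dense uniquely hamiltonian graphs [10].

For $m\ge2$ and $t\ge0$ we build a graph $G(m,t)$ with $n=6m+2t+2$ vertices, and an associated instance.

1. Begin with the circuit $T^*$ given by
$$d,\ y_1,a_1,p_1,\ \dots,\ y_m,a_m,p_m,\ x_0,w_1,x_1,\dots,w_t,x_t,\ q_m,b_m,z_m,\ \dots,\ q_1,b_1,z_1,\ d.$$
Call the vertices $x_j,y_i,z_i$ *hubs*. No two hubs are consecutive on $T^*$.

2. Add the *rungs* $p_iq_i$, $i=1,\dots,m$. Join every two hubs. Join each $w_j$ to all $y_i$, to all $z_i$, and to every $x_i$ with $i\le j-2$. This completes $G(m,t)$.

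3. Give cost 0 to the edges added in step 2, and to the $4m+1$ edges $dy_1$, $y_ia_i$, $a_ip_i$, $q_ib_i$, $b_iz_i$. Give cost 1 to the other $n-4m-1$ edges of $T^*$.

4. Give cost $M$ to every pair not joined in $G(m,t)$, where $M>n$ is arbitrary.

**LEMMA 1.** *The only hamiltonian circuit of $G(m,t)$ is $T^*$.*

*Proof.* The vertices $d,a_i,b_i$ have degree two, so a hamiltonian circuit uses all their edges. In particular it contains the part of $T^*$ from $p_1$ through $d$ to $q_1$. Suppose it contains the part from $p_i$ through $d$ to $q_i$. It cannot use the rung $p_iq_i$, which would close a circuit missing $x_0$. Since $p_i$ and $q_i$ have degree three, it follows $T^*$ beyond both, and reaches $p_{i+1}$ and $q_{i+1}$ if $i<m$. By induction it contains the part from $x_0$ through $d$ to $x_t$.

Every $y_i$ and $z_i$ now has both its edges. Hence $w_1$ must be joined to $x_0$ and $x_1$, which exhausts $x_0$. In general, once $x_0,\dots,x_{j-2}$ are exhausted, $w_j$ must be joined to $x_{j-1}$ and $x_j$. ∎

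**LEMMA 2.** *The instance has exactly one optimal tour, of cost $n-4m-1$. The next-best tours have cost $M$, there are at least*
$$N(m,t)=2^{m-1}\,m!\,\bigl(m(m-1)\bigr)^t$$
*of them, and none can be improved by changing fewer than $n-4m-1$ edges.*

*Proof.* By Lemma 1 every tour other than $T^*$ costs at least $M$. A tour of cost exactly $M$ has no edge of cost 1. The only cheaper tour is $T^*$, which has $n-4m-1$ such edges. It remains to produce $N(m,t)$ tours of cost $M$.

Start with the $m$ paths $y_ia_ip_iq_ib_iz_i$, and extend the first by the edge $dy_1$. For $j=1,\dots,t$ do the following. If $j\ge2$, add $x_{j-2}$ as a one-vertex path, regarded as having two distinguishable ends. There are now $m$ paths. Choose two of them and an end of each, and join these ends to $w_j$. This can be done in $2m(m-1)$ ways.

Finally add the $x_i$ not yet introduced as one-vertex paths. There are then $m+1$ paths, which can be joined end to end into a tour in $2^m m!$ ways.

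Throughout, each end is a hub or $d$. Every added edge therefore costs 0, except the one at $d$. That edge joins two different paths, so it is neither $dy_1$ nor $dz_1$, and it costs $M$. The choices can be recovered from the tour once we know which edge at each $x_i$ belongs to which of its two ends. Hence at least $(2m(m-1))^t\,2^m m!/2^{t+1}=N(m,t)$ different tours arise. ∎

**THEOREM 1.** *Let $n$ be sufficiently large and let $M>n$.*

*(a) There is a symmetric instance on $n$ cities with costs in $\{0,1,M\}$, a unique optimal tour of cost at most $n$, and at least*
$$\left(\frac{(1-o(1))\,n}{5e\ln n}\right)^n$$
*next-best tours. Each has cost $M$ and is a $k$-trap for every $k\le n-n/\ln n$.*

*(b) For each $k$ with $2\le k\le n-n/\ln n$ there is a symmetric instance on $n$ cities with optimal cost at most $n$ and at least $30^{-n}n!/(\ln n)^k$ next-best tours, each a $k$-trap of cost $M$. Here the optimum need not be unique.*

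*Proof.* (a) Take $m=\lfloor n/(5\ln n)\rfloor$ and $t=\lfloor n/2\rfloor-3m-1$. If $n$ is odd, subdivide $y_1a_1$ into two edges of cost 0, and again give cost $M$ to all unjoined pairs. The proofs of the lemmas are unaffected. There are at least $n-4m-2>n-n/\ln n$ edges of cost 1, and
$$\ln N(m,t)=(n-5m)\ln m+o(n)=n\ln m-n+o(n).$$

(b) Put $n'=k+\lceil n/\ln n\rceil$. Then $n'\le n$ and $k\le n'-n'/\ln n'$. In the instance of (a) on $n'$ cities, replace $a_1$ by a set $K$ of $n-n'+1$ cities. Join these to each other and to the two neighbors of $a_1$ at cost 0, and give the other new pairs cost $M$.

A hamiltonian circuit of the enlarged graph visits $K$ in one piece, so it contracts to $T^*$ and contains every edge of cost 1. All tours of cost $M$ are therefore next-best and are $k$-traps. Each tour counted in (a) yields $|K|!$ of them, so their number is at least
$$(n-n')!\left(\frac{n'}{14\ln n}\right)^{n'}\ge\frac{n!}{28^n(\ln n)^{n'}}.$$
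Since $(\ln n)^{n'-k}=e^{o(n)}$, the result follows. ∎

A smaller $m$ gives deeper traps. With $m=2$ and any even $n\ge14$, Lemma 2 gives $2^{n/2-5}$ next-best tours that need $n-9$ changes.

No symmetric instance has a non-optimal tour that needs more than $n-2$. This follows from a theorem of Thomason [11]: in a 4-regular multigraph on at least three vertices, the number of decompositions into two hamiltonian circuits that put two given edges in the same circuit is even. Let $T'$ be cheaper than $T$ and share as many edges with it as possible, and suppose they share at most one. Apply the theorem to the multigraph $T+T'$ and two edges of $T$, including $T$'s copy of the shared edge if there is one. We obtain a decomposition into two tours different from $T$ and $T'$. One of them is cheaper than $T$, and both share more edges with $T$ than $T'$ does, a contradiction.

## 2. A LIMIT ON THE NUMBER OF TRAPS

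Neither part of Theorem 1 can be improved by more than an exponential factor, even if traps of all costs are counted.

**THEOREM 2.** *Consider instances on $n\ge3$ cities, symmetric or not, with arbitrary real costs.*

*(a) For each $0<\gamma\le1$ there is a constant $C_\gamma$ such that an instance with a unique optimal tour has at most $(C_\gamma n/\ln n)^n$ $k$-traps whenever $k\ge n^\gamma$.*

*(b) There is an absolute constant $C$ such that every instance has at most $C^n n!/(\ln n)^k$ $k$-traps, for every $k\ge2$.*

Orienting a $k$-trap of a symmetric instance gives a directed $k$-trap, so all tours in this section are directed. We write $c(a,b)$ for the cost of the arc with *tail* $a$ and *head* $b$, and set $c(a,a)=0$.

*Definition 1.* A tour is *remote* if none of its arcs lies in an optimal tour.

Most of the work is to count remote $k$-opts. We show that, apart from predictable arcs and a few exceptions, such a tour lies in a digraph that cannot be used to alter an optimal tour (Lemmas 3–5). Such a digraph is nearly triangular (Lemma 6), which limits the number of tours (Lemma 7).

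Until the end of Lemma 7, fix an instance, a number $0<\gamma\le1$, and $k\ge n^\gamma$. Number the cities modulo $n$ so that $T^*=(1,2,\dots,n)$ is optimal. Put
$$L=\lfloor n^{\gamma/40}\rfloor,\qquad W=\lceil\sqrt n\,\rceil .$$
In Lemmas 3–6, $n$ is sufficiently large in terms of $\gamma$. All estimates are uniform in the costs. We twice use the following fact.

> (∗) Among any $2D$ subsets of an $n$-set, each of size at least $n/D$, some two have at least $n/(2D^2)$ common elements.

Indeed, if $\mu$ is the size of the largest pairwise intersection, inclusion–exclusion gives $n\ge2n-\binom{2D}{2}\mu$.

*Definition 2.* Ordered pairs $(a,b)$ and $(a',b')$ are *partners* if
$$c(a,b')+c(a',b)\le c(a,b)+c(a',b').$$
The relation is symmetric, and each pair is its own partner. The *core* $Q$ of a tour $T$ is the largest subset of $T$ in which every arc has at least $n/L^5$ partners. It is what remains after arcs with fewer partners are repeatedly deleted, and it may be empty.

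The arcs outside the core are easy to describe. The argument is the container method of Kleitman and Winston [5].

**LEMMA 3.** *There is a family $\mathcal X$ of $e^{o(n)}$ sets, each of at most $n^2/L$ ordered pairs, such that for every tour $T$ some $X\in\mathcal X$ contains all but at most $4n/L$ arcs of $T\setminus Q$.*

*Proof.* First let $X$ be any set of $\rho n^2$ pairs. Two applications of the Cauchy–Schwarz inequality give at least $\rho^4n^4$ quadruples $(a,a',b,b')$ with $\{a,a'\}\times\{b,b'\}\subseteq X$. Interchanging $b$ and $b'$ shows that $(a,b)$ and $(a',b')$ are partners in at least half of them. So some member of $X$ has at least $\rho^3n^2/2$ partners in $X$.

By the deletion process, $T\setminus Q$ contains at most $2n^2/L^5$ ordered pairs of partners. Discard those of its arcs that have more than $n/L^4$ partners in $T\setminus Q$. There are at most $2n/L$ of these. Call the remaining set $J$.

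Start with $X$ equal to the set of all $n^2$ pairs. While $|X|>n^2/L$, select $f\in X$ with the most partners in $X$, breaking ties by a fixed order. If $f\notin J$, delete $f$. If $f\in J$, *record* $f$ and delete all its partners.

Each recording deletes at least $n^2/(2L^3)$ pairs, so there are at most $2L^3$ recordings. They delete at most $2L^3\cdot n/L^4=2n/L$ members of $J$. The whole process can be replayed from the set of recorded pairs, so it has at most $(n^2+1)^{2L^3}=e^{o(n)}$ outcomes. ∎

We measure the distance between two arcs of $T$ by numbering the arcs cyclically along $T$.

*Definition 3.* An arc $f\in Q$ is *bridged* if one of the $W$ arcs preceding it and one of the $W$ arcs following it have at least $\sqrt n$ common partners in $T$.

Bridges allow subtours to be patched together at no cost, in the manner of Gilmore and Gomory [2] and Karp [4].

**LEMMA 4.** *Let $T$ be a $k$-opt. At most $4L^5W$ arcs of its core are unbridged. If $R$ is a set of at most $3L^8$ bridged arcs at pairwise distances greater than $2W$, then $R$ is a minimum-cost assignment of its tails to its heads.*

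*Proof.* Cut $T$ into at most $W$ runs of at most $W$ consecutive arcs. Suppose a run contains $4L^5$ unbridged core arcs, and take every second one. By (∗), two of those taken have at least $n/(2L^{10})\ge\sqrt n$ common partners in $T$. An unbridged core arc lies between them, which is impossible. This proves the first assertion.

Let $r=|R|$. Removing $R$ divides $T$ into $r$ *segments*. For each $f\in R$ let $f'$ and $f''$ be the arcs supplied by Definition 3. They lie in the segments before and after $f$. Choose two common partners $g_f',g_f''$ of $f'$ and $f''$ that lie in one segment. We can do this so that all $5r$ arcs $f,f',f'',g_f',g_f''$ are distinct: at each choice at most $5r$ arcs are forbidden, and more than $r$ candidates remain because $\sqrt n>6r$.

Suppose there is a cheaper assignment. Substituting it for $R$ gives a set of disjoint circuits that covers all cities and is cheaper than $T$. Each segment lies on one circuit. If partners $(a,b),(a',b')$ lie on different circuits, replacing them by $(a,b'),(a',b)$ merges the circuits without raising the cost.

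For each $f$ in turn, apply this operation to $f',g_f'$ if they are on different circuits, and then likewise to $f'',g_f''$. Afterwards the cities of the two segments adjacent to $f$ are on one circuit, and later merges preserve this. The result is a tour cheaper than $T$ that differs from it in at most $5r\le15L^8\le k$ arcs, a contradiction. ∎

For a city $a$, let $f_a$ be the arc of $T$ leaving $a$, and let $g_a$ be the arc of $T$ entering $a+1$. Call $a$ *regular* if $f_a$ and $g_a$ both belong to $Q$ and are at distance greater than $2W$. The next lemma combines assignment duality with a sampling argument of the $\varepsilon$-net type [3].

**LEMMA 5.** *There is a family $\mathcal H$ of $e^{o(n)}$ sets of arcs, each disjoint from $T^*$, with the following properties.*

*(a) For each $H\in\mathcal H$, the only tour contained in $T^*\cup H$ is $T^*$.*

*(b) For each remote $k$-opt there is an $H\in\mathcal H$ such that $f_a\in H$ for all but at most $n/L$ regular cities $a$.*

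*Proof.* For real functions $u,v$ on the cities, let $H(u,v)$ consist of the arcs $(a,b)$, $a\ne b$, that lie in no optimal tour and satisfy
$$c(a,b)\le u(a)+v(b),\qquad c(a,a+1)\ge u(a)+v(a+1).$$
Let $T'\subseteq T^*\cup H(u,v)$ be a tour. The sets $T'\setminus T^*$ and $T^*\setminus T'$ have the same set $A$ of tails and the same set $B$ of heads. Hence
$$c(T'\setminus T^*)\le\sum_{a\in A}u(a)+\sum_{b\in B}v(b)\le c(T^*\setminus T').$$
Thus $T'$ is optimal, so it has no arc in $H(u,v)$ and equals $T^*$. This proves (a) for every $H(u,v)$.

Put $h=L^6$. Let $\mathcal H$ consist of the sets $H(u,v)$ with
$$u(a)=\min_{1\le i\le h}\,[c(a,b_i)-\beta_i],\qquad v(b)=\min_{1\le i\le h}\,[c(a_i,b)-\alpha_i],\tag{1}$$
where the $a_i,b_i$ are any cities and the $\alpha_i,\beta_i$ any reals. Once these cities are fixed, $H(u,v)$ is determined by the signs of $n^2h^2$ affine functions of the $2h$ reals. Now $N$ affine functions of $D$ variables have at most $\sum_{i\le D}2^i\binom Ni\le(2N+1)^D$ sign patterns, by the usual count of faces in a hyperplane arrangement. Therefore
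$$|\mathcal H|\le n^{2h}(2n^2h^2+1)^{2h}=e^{O(L^6\ln n)}=e^{o(n)}.$$

Let $T$ be a remote $k$-opt. We may suppose that it has more than $n/L$ regular cities, so that $|Q|>n/L$. Draw, independently and uniformly, $h$ arcs $(a_i,b_i)$ from $Q$ and $L^8$ regular cities. Let $R$ list the drawn arcs, together with $f_a$ and $g_a$ for each drawn city $a$. Each of the following events has probability $1-o(1)$.

1. *The entries of $R$ are bridged and at pairwise distances greater than $2W$.* Each entry takes any given value with probability at most $L/n$. Entries from different draws are independent, and the two entries from one city are far apart by regularity. By Lemma 4 the failure probability is $O(L^{14}/\sqrt n+L^{17}/\sqrt n)=o(1)$.

2. *Every arc of $Q$ has a partner among the $(a_i,b_i)$.* The failure probability is at most $n(1-L^{-5})^h\le ne^{-L}$.

3. *Every $H\in\mathcal H$ that omits $f_a$ for more than $n/L$ regular cities omits it for some drawn city.* The failure probability is at most $|\mathcal H|e^{-L^7}=o(1)$.

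Fix a draw for which all three hold. By Lemma 4, $R$ is a minimum-cost assignment. Linear programming duality gives numbers $\alpha(a)$ on its tails and $\beta(b)$ on its heads such that $\alpha(a)+\beta(b)\le c(a,b)$, with equality on $R$. Define $u,v$ by (1), with $\alpha_i=\alpha(a_i)$ and $\beta_i=\beta(b_i)$.

For $(a,b)\in R$ the dual inequalities give $u(a)\ge\alpha(a)$ and $v(b)\ge\beta(b)$. On the other hand, if $(a_i,b_i)$ is a partner of $(a,b)$, then
$$u(a)+v(b)\le c(a,b_i)+c(a_i,b)-c(a_i,b_i)\le c(a,b)=\alpha(a)+\beta(b).$$
Thus $u=\alpha$ on the tails of $R$ and $v=\beta$ on its heads.

Let $a$ be a drawn city and write $f_a=(a,b)$. Then $c(a,b)=u(a)+v(b)$. Since $a+1$ is the head of $g_a\in R$, we also have $c(a,a+1)\ge u(a)+v(a+1)$. As $T$ is remote, $f_a\in H(u,v)$. Event 3 now gives (b). ∎

Given a *ranking* $\pi$, that is, a bijection from the cities to $\{1,\dots,n\}$, define the *rise* of $(a,b)$ to be $\pi(b-1)-\pi(a)$. The arcs of rise zero are exactly those of $T^*$.

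**LEMMA 6.** *For each $H\in\mathcal H$ there is a ranking under which at most $n^2/L$ arcs of $H$ have non-positive rise.*

*Proof.* Call $p$ a *target* of $a$ if $(a,p+1)\in H$. No city is its own target. It suffices to show that every nonempty set $U$ of cities has a member with fewer than $n/L$ targets in $U$. We can then remove such members one at a time, giving each the highest unused rank.

Suppose every member of $U$ has at least $n/L$ targets in $U$. Divide $1,\dots,n$ into *blocks* of $B=8L^3$ consecutive cities, the last possibly shorter. A *couple* is a set $P$ of two cities of $U$ in one block whose set $N(P)$ of common targets in $U$ has size at least $n/(2L^2)$. By (∗), any $2L$ cities of $U$ in one block include a couple.

Let $S\subseteq U$ have size at least $n/(2L^2)$. The blocks with fewer than $2L$ members of $S$ account for at most $2L\lceil n/B\rceil\le n/(3L^2)$ of its members. So at least $n/(6L^2B)$ blocks contain a couple lying in $S$.

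There are between $nB/4$ and $nB/2$ pairs of cities that share a block. A uniformly chosen one is therefore a couple in $S$ with probability at least $1/(192L^8)$. Draw $L^9$ such pairs independently. With probability at least
$$1-n^2e^{-L/192}-O(L^{18}B/n)>0,$$
they lie in distinct blocks, and $U$ and every set $N(P)$ contain a drawn couple. Passing repeatedly from a drawn couple $P$ to a drawn couple in $N(P)$, we find a cyclic sequence $P_1,\dots,P_\ell$ of couples in distinct blocks with $P_{i+1}\subseteq N(P_i)$.

Delete from $T^*$ the arcs leaving these couples. For each $i$, match the two cities of $P_i$ to the two cities $p+1$ with $p\in P_{i+1}$. Both matchings lie in $H$, and any choice of matchings produces disjoint circuits covering all cities. Choose them so that the number of circuits is least.

The two cities of $P_i$ then lie on one circuit $Z_i$, since otherwise changing their matching would merge two circuits. Write $P_{i+1}=\{p,p'\}$ with $p<p'$. The part of $T^*$ from $p+1$ to $p'$ is intact, because no other $P_j$ meets that block. It is entered from $P_i$, so $Z_i=Z_{i+1}$. Every circuit contains a new arc, and hence there is only one circuit. It is a second tour in $T^*\cup H$, contrary to Lemma 5(a). ∎

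**LEMMA 7.** *There is a constant $A_\gamma\ge1$ such that, for $n\ge3$ and $k\ge n^\gamma$, every instance has at most $(A_\gamma n/\ln n)^n$ remote $k$-opts.*

*Proof.* Small $n$ are absorbed in the constant. Associate with each remote $k$-opt a pair $(X,H)$ from Lemmas 3 and 5. There are $e^{o(n)}$ such pairs, so we fix one and count its tours. Fix also a ranking from Lemma 6. Let $Y$ consist of $X$ and the arcs of $H$ with non-positive rise. Then $|Y|\le2n^2/L$. Call a city *heavy* if more than $n/\sqrt L$ members of $Y$ leave it. There are at most $2n/\sqrt L$ heavy cities.

We assign weights to the walks of $n$ steps from city 1. When a walk is at $a$, its *short list* consists of

- the cities $z\pm1$, where $z$ is among the last $2W+1$ cities visited, including $a$;
- the cities $b$ with $(a,b)\in Y$, provided $a$ is not heavy.

The list has at most $2n/\sqrt L$ members. Put $\lambda=(\ln L)/(30n)$. A step to $b$ of rise $j$ receives weight
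$$\frac13\left(\frac1n+\frac{\sqrt L}{2n}\,\mathbf 1[b\text{ is on the short list}]+\lambda e^{-\lambda j}\,\mathbf 1[j\ge1]\right).$$
Different cities $b$ give different rises, so these weights sum to at most 1. The weight of a walk is the product of the weights of its steps. The total weight of all walks is thus at most 1.

Regard an associated tour $T$ as a walk from city 1. Suppose that $s$ of its steps go to the short list and that $q$ have non-positive rise. We claim that
$$q\le5s+O(n/\sqrt L).\tag{2}$$

First, $|T\cap Y|\le s+2n/\sqrt L$. Lemma 3 then gives $|T\setminus Q|\le s+O(n/\sqrt L)$. So at most $2s+O(n/\sqrt L)$ cities $a$ have $f_a$ or $g_a$ outside $Q$.

Next, suppose $f_a$ and $g_a$ are within distance $2W$. Then $a$ and $a+1$ are within $2W+1$ steps of each other around $T$. Either one of them is among the first $2W+1$ cities of the walk, or the later one is on the short list when it is reached. This accounts for at most $2s+4W+2$ cities $a$. Altogether at most $4s+O(n/\sqrt L)$ cities are not regular.

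Finally, with at most $n/L$ exceptions, a regular city whose step has non-positive rise has $f_a\in H$, and hence $f_a\in T\cap Y$. This proves (2).

The rises along a tour sum to zero, so the positive rises sum to at most $nq$. Also
$$\frac{\sqrt L}{2n}\ge\lambda L^{1/3},\qquad \frac1n\ge\lambda L^{-1/30},\qquad e^{-\lambda nq}=L^{-q/30}.$$
Bound the weight of a step below by its second term if it goes to the short list. For the other steps use the third term if the rise is positive, and the first if it is not. By (2), the weight of $T$ is at least
$$(\lambda/3)^nL^{s/3-q/15}\ge(\lambda/3)^nL^{-O(n/\sqrt L)}=(\lambda/3)^ne^{-o(n)}.$$
There are therefore at most $(90n/\ln L)^ne^{o(n)}$ remote $k$-opts. Since $\ln L\sim(\gamma/40)\ln n$, the lemma follows. ∎

*Proof of Theorem 2.* Suppose $k\ge n^\gamma$. For each $k$-trap $T$, choose an optimal tour sharing as many arcs with $T$ as possible, and let $F$ be the set of shared arcs. Then $F$ divides the cities into $j=n-|F|>k$ directed paths, some of which may be single cities. In particular $j\ge3$.

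Contract each path to one city, defining the cost from one path to another as the cost from the end of the first to the start of the second. The optimal tours of the contracted instance correspond to the original optimal tours containing $F$. The image of $T$ is a $k$-opt, and it is remote because $|F|$ is maximum. Since $k\ge j^\gamma$, Lemma 7 shows that each $F$ arises from at most $(A_\gamma j/\ln j)^j$ traps.

(a) Here $F$ is a subset of the optimal tour or, in the symmetric case, of one of its two orientations. There are at most $2^{n+1}$ choices of $F$, and $j/\ln j\le n/\ln n$. The bound follows.

(b) If $k<\sqrt n$, then $(\ln n)^k=2^{O(n)}$ and the bound is trivial. Otherwise take $\gamma=1/2$ and $A=A_{1/2}$, and note that $\ln j\ge\frac12\ln n$. The cities can be divided into $j$ directed paths in $\binom{n-1}{j-1}n!/j!$ ways. Using $j^j/j!\le e^j$, we find that the number of $k$-traps is at most
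$$\sum_{j>k}\binom{n-1}{j-1}\frac{n!}{j!}\left(\frac{2Aj}{\ln n}\right)^j\le\frac{(4eA)^n\,n!}{(\ln n)^k}.\qquad∎$$

## 3. THE NON-SYMMETRIC PROBLEM

With directed arcs a rung needs only two cities, and the traps can avoid the optimum altogether. Let $n=2m+t$, where $m\ge2$ and $t\ge1$.

1. Give cost 1 to each arc of the directed circuit
$$T^*:\quad x_m,\dots,x_1,\ y_1,\dots,y_m,\ w_1,\dots,w_t,\ x_m.$$

2. Give cost 0 to the rungs $(y_i,x_i)$, to all arcs $(w_j,y_i)$, and to the arcs $(w_j,w_i)$ with $i<j$.

3. For $i\ge2$, give cost 0 to the arcs from $x_i$ to every $y_j$ and every $w_j$.

4. Give all remaining arcs cost $M>n$.

**LEMMA 8.** *The unique optimal tour is $T^*$, of cost $n$. There are at least $(m-1)!\,m^t$ next-best tours. Each has cost $M$ and shares no arc with $T^*$.*

*Proof.* Consider a tour with no arc of cost $M$. It must use $(x_1,y_1)$. If it follows $T^*$ from $x_i$ to $y_i$, it cannot use $(y_i,x_i)$, which would close a short circuit. It must therefore enter $x_i$ and leave $y_i$ along $T^*$. By induction it follows $T^*$ from $w_t$ through $x_1$ to $w_1$. Now $w_1$ and all the $y_i$ have their entering arcs, so $(w_1,w_2),(w_2,w_3),\dots$ are forced in turn. Thus every tour other than $T^*$ costs at least $M$, and a tour of cost $M$ has no arc of $T^*$.

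Distribute the $w_j$ among $m$ labeled, possibly empty classes. Form $m$ paths, the $i$th consisting of $y_i,x_i$ followed by class $i$ in decreasing order of index. Join the paths in any cyclic order. The $(m-1)!\,m^t$ tours obtained are distinct. In each, the arc leaving $x_1$ costs $M$ and all other arcs cost 0. ∎

**THEOREM 3.** *For all large $n$ and every $M>n$, there is a non-symmetric instance with a unique optimal tour, of cost $n$, and at least $\bigl((1-o(1))\,n/(e\ln n)\bigr)^n$ next-best tours, each an $(n-1)$-trap of cost $M$. Consequently, when symmetry is not required, the largest number of $k$-traps is, to within a factor $2^{O(n)}$,*

*(a) $n!/(\ln n)^k$ over all instances, for $2\le k\le n-1$;*

*(b) $(n/\ln n)^n$ over instances with a unique optimum, for fixed $\gamma>0$ and $n^\gamma\le k\le n-1$.*

*Proof.* Take $m=\lfloor n/\ln n\rfloor$ in Lemma 8. The logarithm of the count is $(n-m)\ln m+o(n)=n\ln m-n+o(n)$. This proves the first assertion and the lower bound in (b). It also gives the lower bound in (a) when $k>n-n/\ln n$, since then $(\ln n)^{n-k}=e^{o(n)}$. For smaller $k$, orient the traps of Theorem 1(b). The upper bounds are those of Theorem 2. ∎

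## 4. NUMERICAL COMPARISON

The gain is already substantial at moderate sizes. Table I evaluates the formulas of [7] and of Lemma 2 for 80 cities. Each instance has a unique optimum and next-best tours of arbitrarily large cost.

**TABLE I. SYMMETRIC INSTANCES WITH 80 CITIES**

| Instance | Next-best tours | Edges that must be changed |
|---|---|---|
| Ten diamonds [7] | about $1.9\times10^{8}$ | 30 |
| $G(2,33)$ | more than $3.4\times10^{10}$ | at least 71 |
| $G(5,24)$ | more than $3.2\times10^{34}$ | at least 59 |

Our bounds leave open the constants in the exponential factors. They also do not settle the symmetric problem when $n-k=o(n/\ln n)$, or the case of a unique optimum when $k=n^{o(1)}$.
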